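\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Circ}{\mathcal C}
\newcommand{\Rat}{\mathcal R}
\newcommand{\LL}{\mathcal L}
\newcommand{\ep}{\varepsilon}
\newcommand{\vphi}{\varphi}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A short proof of the $\vphi$-circulant-plus-low-rank approximation for symbols with logarithmic singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matrix $P$ is a natural candidate for preconditioning $A$ when $A=P+R+E$, with $R$ of low rank and $E$ small. Tudisco, Di Fiore and Tyrtyshnikov gave such a splitting, with $P$ a $\vphi$-circulant, $|\vphi|=1$, for a class of $n\times n$ Toeplitz matrices and for their Hermitian parts. The symbol is a function holomorphic near the unit circle plus a finite linear combination of terms $(z-z_h)^k\log(z-z_h)$, with $|z_h|=1$ and $k\geq0$ an integer. We derive their theorem from two elementary lemmas, both proved here. The proof also removes the term $\log n$ from the rank bound: a relative error $\ep$ in the maximum-entry norm is reached with $\rank R=O(1+\log^2\ep^{-1})$, the constant depending only on the symbol.
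\end{abstract}

\section{Introduction}
We are concerned with the existence of splittings $T_n(f)=P+R+E$ of a Toeplitz matrix, on which the optimal rank preconditioners of \cite{OT06,ZOT06,TDT13} are based. For symbols $f$ with logarithmic singularities (Definition~\ref{def:L}), the main approximation theorem of \cite{TDT13}, Theorem~5.8 there, provides a $\vphi$-circulant $P$, for any $|\vphi|=1$, with relative entrywise error $\ep$ and
\begin{equation}\label{old}
 \rank R=O\bigl(1+\log\ep^{-1}(\log\ep^{-1}+\log n)\bigr).
\end{equation}
The circulant case $\vphi=1$ is credited there to \cite{ZOT06}.

The argument in \cite[Section~5]{TDT13} works on the matrix entries. It uses displacement identities for the triangular matrices $(\lambda^{i-j})_{i\geq j}$, partial fractions, a difference equation for polynomial entries, and a quoted theorem on the approximation of $k^{-\alpha}$ by exponential sums. Such sums are usually obtained by quadrature; see \cite{PRC26} and the references therein.

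None of these tools is needed if one approximates the symbol by a rational function. A dimension count shows that a rational symbol of degree $d$, without poles on the unit circle, costs rank at most $d$ (Section~\ref{sec:rational}). A telescoping product shows that degree $m^2$ suffices to match all the Fourier coefficients of $\log(1-z)$ within $2^{1-m}$ (Section~\ref{sec:log}). The theorem follows, and without the term $\log n$ in \eqref{old}, since the approximant does not depend on $n$ (Section~\ref{sec:main}).

Replacing the symbol by a simpler one is a standard device; Chan and Yeung \cite{CY92} use it with trigonometric polynomials. Both lemmas also have well known relatives, which we indicate where they are stated. Our contribution is the short route to the theorem, and the bound independent of $n$ that comes with it. The proof uses no result from the papers cited.

\subsection{Notations}
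The unit circle is $\TT$. Rows and columns are numbered from $0$ to $n-1$, and $e_0,\dots,e_{n-1}$ is the canonical basis of $\CC^n$. For a matrix $A$ we put $\Re A=\frac12(A+A^*)$ and $\|A\|_C=\max_{ij}|a_{ij}|$.

For $f\in L^1(\TT)$, with Fourier coefficients $\hat f_k$, we put
$$T_n(f)=(\hat f_{i-j})_{i,j=0}^{n-1},\qquad \|f\|_C=\sup_{k\in\ZZ}|\hat f_k| .$$
Thus $T_n(\Re f)=\Re T_n(f)$ and $\|T_n(f)\|_C\leq\|f\|_C\leq\sup_\TT|f|$. The number $\|f\|_C$ is finite, and it does not change if $f(z)$ is replaced by $zf(z)$, $f(z/\zeta)$ or $f(\zeta/z)$, with $\zeta\in\TT$.

We write $\Rat_d$ for the set of quotients $u/v$ of polynomials of degree at most $d$, where $v$ has no zeros on $\TT$. The sum and the product of an element of $\Rat_d$ and an element of $\Rat_{d'}$ lie in $\Rat_{d+d'}$.

\section{$\vphi$-circulant algebras and rational symbols}\label{sec:rational}
Given $\vphi\in\TT$, let $\Pi_\vphi$ be the unitary matrix defined by
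$$\Pi_\vphi e_0=\vphi e_{n-1},\qquad \Pi_\vphi e_k=e_{k-1}\quad(1\leq k<n).$$

\begin{definition}
The $\vphi$-circulant algebra $\Circ_\vphi$ is the set of polynomials in $\Pi_\vphi$.
\end{definition}

By the Cayley--Hamilton theorem, $\Circ_\vphi$ contains the inverses of its invertible elements. In particular it contains the forward shift $S=\Pi_\vphi^{-1}=\Pi_\vphi^*$, and so it is closed under taking adjoints. Since the spectrum of $S$ lies on $\TT$, for $r=u/v\in\Rat_d$ the matrix $r(S)=u(S)v(S)^{-1}$ is well defined and belongs to $\Circ_\vphi$.

It is known that, for rational symbols, sampling the symbol gives a preconditioner which is exact up to bounded rank \cite{CPS01}; see also \cite{BV00} for rank one updates of rational matrix functions. Here is the form that we need.

\begin{lemma}\label{lem:rational}
If $r\in\Rat_d$ and $\vphi\in\TT$, then $\rank\bigl(T_n(r)-r(S)\bigr)\leq d$ for every $n$.
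\end{lemma}

\begin{proof}
Write $r=u/v$ and assume $n>d$, the other case being trivial. For a polynomial $x$ of degree less than $n$, let $[x]\in\CC^n$ be its coefficient vector. Then $[x]=x(S)e_0$, while $T_n(r)[x]$ lists the Fourier coefficients of $rx$ with indices $0,\dots,n-1$. If $y$ is a polynomial of degree less than $n-d$, both $uy$ and $vy$ have degree less than $n$, so
$$T_n(r)[vy]=[uy]=u(S)y(S)e_0=r(S)\,v(S)y(S)e_0=r(S)[vy].$$
The two matrices therefore agree on the vectors $[vy]$, which form a subspace of dimension $n-d$.
\end{proof}

\section{Rational approximation of the logarithm}\label{sec:log}
Consider the function
$$\ell(z)=\log(1-z)=-\sum_{k\geq1}\frac{z^k}{k},\qquad |z|\leq1,\quad z\neq1,$$
which is square integrable on $\TT$. Root-exponential approximation by rational functions, with poles clustering geometrically at a singularity, goes back to Newman \cite{New64}; see \cite{GT19} for general branch points. Using one truncated expansion on each dyadic scale is an idea familiar from multipole methods \cite{GR87}. For the logarithm, the splitting into scales is just a telescoping product.

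\begin{lemma}\label{lem:log}
For every integer $m\geq1$ there is $r_m\in\Rat_{m^2}$ with $\|\ell-r_m\|_C\leq2^{1-m}$.
\end{lemma}

\begin{proof}
Put $a_j=1-2^{-j}$ for $j\geq0$, and define $w_j$ for $j\geq 1$ by
$$\frac{1-a_jz}{1-a_{j-1}z}=1-w_j(z),\qquad\text{that is,}\qquad w_j(z)=\frac{2^{-j}z}{1-a_{j-1}z}.$$
For $|z|\leq1$ we have $|1-a_{j-1}z|\geq2^{1-j}$, hence $|w_j(z)|\leq\frac12$. Since $a_0=0$, the product of the $1-w_j(z)$ over $j=1,\dots,m$ is $1-a_mz$. Taking the logarithms that vanish at $z=0$, we get
$$\ell(a_mz)=-\sum_{j=1}^m\sum_{k=1}^\infty\frac{w_j(z)^k}{k},\qquad |z|\leq1 .$$
Let $r_m$ be obtained by stopping each inner sum at $k=m$. A polynomial of degree $m$ in $w_j$ belongs to $\Rat_m$, so $r_m\in\Rat_{m^2}$. Moreover, on $\TT$,
$$|\ell(a_mz)-r_m(z)|\leq m\sum_{k>m}\frac{2^{-k}}{k}\leq2^{-m}.$$
Finally, the nonzero Fourier coefficients of $\ell(a_mz)-\ell(z)$ are
$$\frac{1-a_m^k}{k}\leq1-a_m=2^{-m},\qquad k\geq1 .$$
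Adding the two errors gives the claim.
\end{proof}

\section{The $\vphi$-circulant-plus-low-rank splitting}\label{sec:main}
The following class of symbols is the one considered in \cite{TDT13}.

\begin{definition}\label{def:L}
The class $\LL(\TT)$ consists of the functions
$$f(z)=g(z)+\sum_{k=0}^p\sum_{h=0}^q\alpha_{kh}(z-z_h)^k\log(z-z_h),$$
where $g$ is holomorphic in a neighbourhood of $\TT$, $\alpha_{kh}\in\CC$ and $z_h\in\TT$.
\end{definition}

We do not require $f$ to be bounded. Each logarithm is a branch holomorphic in the open unit disc, so it equals $\ell(z/z_h)$ plus a constant. Other branches are dealt with after the proof.

The next statement is \cite[Theorem~5.8]{TDT13}. The bound given there is $2\log\ep^{-1}(a+b\log\ep^{-1}+c\log n)+d$, and we obtain it with $a=c=0$.

\begin{theorem}\label{thm:main}
Let $f\in\LL(\TT)$. There are constants $b,d$, depending only on $f$, such that for all $n\geq1$, $\vphi\in\TT$ and $\ep>0$ one can find $P_\vphi,Q_\vphi\in\Circ_\vphi$ and matrices $R_\ep,\widetilde R_\ep$ with
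\begin{gather*}
\|T_n(f)-P_\vphi-R_\ep\|_C\leq\ep\|T_n(f)\|_C,\\
\|T_n(\Re f)-Q_\vphi-\widetilde R_\ep\|_C\leq\ep\|T_n(\Re f)\|_C,\\
\rank\widetilde R_\ep\leq2\rank R_\ep\leq2b\log^2\ep^{-1}+d .
\end{gather*}
Both errors are at most $\ep\|f\|_C$, hence $O(\ep)$ uniformly in $n$.
\end{theorem}

\begin{proof}
Absorbing a polynomial into $g$, we can write
\begin{equation}\label{form}
f(z)=g(z)+\sum_{h=0}^q\psi_h(z)\,\ell(z/z_h)
\end{equation}
with polynomials $\psi_h$ of degree at most $p$. For $m\geq1$ set
$$s_m(z)=\sum_{|k|\leq m^2}\hat g_kz^k+\sum_{h=0}^q\psi_h(z)\,r_m(z/z_h).$$
The first sum lies in $\Rat_{2m^2}$ and each term of the second in $\Rat_{p+m^2}$. Hence $s_m\in\Rat_{Dm^2}$, with $D=2+(p+1)(q+1)$.

Since $g$ is holomorphic in an annulus, $\hat g_k=O(\theta^{|k|})$ for some $0<\theta<1$. Truncating its series therefore costs $O(\theta^{m^2})=O(2^{-m})$ in the norm $\|\cdot\|_C$. Multiplication by $\psi_h$ increases this norm at most by a factor equal to the sum of the moduli of the coefficients of $\psi_h$. So Lemma~\ref{lem:log} gives
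$$\|f-s_m\|_C\leq K2^{-m},$$
with $K>0$ depending only on $f$.

Now put
$$P_\vphi=s_m(S),\qquad R_\ep=T_n(s_m)-s_m(S),\qquad Q_\vphi=\Re P_\vphi,\qquad\widetilde R_\ep=\Re R_\ep .$$
Then $P_\vphi,Q_\vphi\in\Circ_\vphi$, and $\rank\widetilde R_\ep\leq2\rank R_\ep\leq2Dm^2$ by Lemma~\ref{lem:rational}. The two error matrices are $T_n(f-s_m)$ and its Hermitian part, so their entries have modulus at most $K2^{-m}$.

It remains to choose $m$. The sequences $\|T_n(f)\|_C$ and $\|T_n(\Re f)\|_C$ are nondecreasing in $n$, so all their nonzero terms exceed some $\gamma>0$ depending only on $f$. Take the least $m\geq1$ with $K2^{-m}\leq\gamma\ep$. Then $m\leq|\log_2\ep|+|\log_2(K/\gamma)|+1$, which gives the rank bound. The error bounds hold as well, unless their right-hand side vanishes. If $T_n(\Re f)=0$ we take $Q_\vphi=\widetilde R_\ep=0$ instead, and if $T_n(f)=0$ we take all four matrices equal to zero.
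\end{proof}

The theorem remains true for any determinations of the logarithms having finitely many jumps on $\TT$, such as the principal values. Indeed, these add to \eqref{form} some polynomials multiplied by step functions. For $z=e^{\mathrm it}$, $0<t<2\pi$, we have $\ell(z)-\ell(1/z)=\mathrm i(t-\pi)$, a sawtooth with a single jump. Hence a step function equals, almost everywhere, a constant plus a linear combination of the functions $\ell(z/\zeta)-\ell(\zeta/z)$, where $\zeta$ runs over its jumps. So \eqref{form} only acquires finitely many terms $\psi(z)\ell(z/\zeta)$ and $\psi(z)\ell(\zeta/z)$, with $\psi$ a polynomial. We replace $\ell$ by $r_m$ in these too, and only the constants $D$ and $K$ change.

Observe that Theorem~\ref{thm:main}, like the original, controls the error entrywise. For the spectral norm one can use $\|A\|_C\leq\|A\|_2\leq n\|A\|_C$ and apply the theorem with $\ep/n$. This gives relative spectral error $\ep$ with rank $O(1+\log^2(n/\ep))$, a bound which does depend on $n$.

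If $J$ is the reverse identity, left multiplication by $J$ preserves both the rank and $\|\cdot\|_C$. The Hankel matrix $JT_n(f)$, $f\in\LL(\TT)$, therefore has the same kind of splitting, with structured part in $J\Circ_\vphi$.

\subsubsection*{Hartley-type algebras}
Each of the eight Hartley-type algebras contains all the symmetric matrices of $\Circ_\vphi$, for either $\vphi=1$ or $\vphi=-1$ \cite[Table~4]{TDT13}. For these two values $\Pi_\vphi^T=\Pi_\vphi^{-1}$, so $\Circ_\vphi$ is closed under transposition. Suppose that $f\in\LL(\TT)$ and that $T_n(f)$, or $T_n(\Re f)$, is symmetric. Apply $A\mapsto\frac12(A+A^T)$ to its splitting. The error does not increase, the rank at most doubles, and the structured part now lies in the given Hartley-type algebra.

\section{Conclusions}
The $\vphi$-circulant-plus-low-rank approximation for symbols in $\LL(\TT)$ reduces to a dimension count and to the Taylor series of $\log(1-w)$ for $|w|\leq\frac12$. The construction is explicit: $P_\vphi=s_m(S)$ is the $\vphi$-circulant whose eigenvalues are the values of $s_m$ at the $n$-th roots of $\overline\vphi$, and the same function $s_m$ serves for all $n$ and all $\vphi\in\TT$. We have not addressed whether this matrix is invertible or attains the minimal rank. The search for an optimal $P$ is the purpose of the algorithms in \cite{OT06,TDT13}.

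\begin{thebibliography}{TDT13}

\bibitem[BV00]{BV00}
D.~S. Bernstein and C.~F. Van Loan.
Rational matrix functions and rank-1 updates.
\emph{SIAM J. Matrix Anal. Appl.}, 22:145--154, 2000.

\bibitem[CPS01]{CPS01}
R.~H. Chan, D.~Potts, and G.~Steidl.
Preconditioners for non-Hermitian Toeplitz systems.
\emph{Numer. Linear Algebra Appl.}, 8:83--98, 2001.

\bibitem[CY92]{CY92}
R.~H. Chan and M.-C. Yeung.
Jackson's theorem and circulant preconditioned Toeplitz systems.
\emph{J. Approx. Theory}, 70:191--205, 1992.

\bibitem[GR87]{GR87}
L.~Greengard and V.~Rokhlin.
A fast algorithm for particle simulations.
\emph{J. Comput. Phys.}, 73:325--348, 1987.

\bibitem[GT19]{GT19}
A.~Gopal and L.~N. Trefethen.
Solving Laplace problems with corner singularities via rational functions.
\emph{SIAM J. Numer. Anal.}, 57:2074--2094, 2019.

\bibitem[New64]{New64}
D.~J. Newman.
Rational approximation to $|x|$.
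\emph{Michigan Math. J.}, 11:11--14, 1964.

\bibitem[OT06]{OT06}
I.~V. Oseledets and E.~E. Tyrtyshnikov.
A unifying approach to the construction of circulant preconditioners.
\emph{Linear Algebra Appl.}, 418:435--449, 2006.

\bibitem[PRC26]{PRC26}
G.~Plonka, Y.~Riebe, and A.~Cuyt.
Approximation by short exponential sums with geometric error decay based on Gauss quadrature.
arXiv:2606.03855, 2026.

\bibitem[TDT13]{TDT13}
F.~Tudisco, C.~Di~Fiore, and E.~E. Tyrtyshnikov.
Optimal rank matrix algebras preconditioners.
\emph{Linear Algebra Appl.}, 438:405--427, 2013.
Numbering as in arXiv:1304.0563.

\bibitem[ZOT06]{ZOT06}
N.~L. Zamarashkin, I.~V. Oseledets, and E.~E. Tyrtyshnikov.
Approximation of Toeplitz matrices by sums of circulants and small-rank matrices.
\emph{Doklady Math.}, 73:100--101, 2006.

\end{thebibliography}

\end{document}
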